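\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\AL}{\mathcal{A}}
\newcommand{\BE}{\mathcal{B}}
\newcommand{\alb}{\bar{\alpha}}
\newcommand{\ald}{\alpha^{\bullet}}
\newcommand{\bed}{\beta^{\bullet}}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{On the equilibria of moment-matching GANs for stationary Gaussian processes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moment-matching Generative Adversarial Network (GAN) fits a generator to data by playing against a discriminator that selects the moments to compare. For stationary Gaussian processes and finitely many samples, Zhang (2022) showed that three families of second-order discriminators lead to three outcomes: no Nash equilibrium, consistent equilibria that are not Nash, and consistent Nash equilibria with a unique power spectrum. We give a short, self-contained proof of all three statements. It rescales the parameter of each player and evaluates one polynomial at one point. No gradient, Hessian or probability density has to be computed. The proof also works under weaker hypotheses in each of the three cases.
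\end{abstract}

\section{Introduction}

GANs turn the estimation of a distribution into a game between a generator and a discriminator \citep{goodfellow}. Such a game need not have a Nash equilibrium when the generator cannot represent the data distribution \citep{farnia}. \citet{zhang} showed that a finite sample can have the same effect even when the model is exact. The main result of that work is a trichotomy for stationary Gaussian processes, stated as three theorems. With a real discriminator there is almost surely no Nash equilibrium. With a complex discriminator, the Fourier basis gives consistent equilibria that are not Nash. With a convolutional discriminator, consistent Nash equilibria exist, and every equilibrium with non-degenerate filters is one of them.

The only earlier proof that we know of is the original one. The contribution of this paper is to replace each of its four substantial steps by an argument of a few lines.
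\begin{itemize}
\item To show that no generator reproduces the empirical covariance, \citet[Appendix B]{zhang} derives the density of a sample correlation by integrating in spherical coordinates. We check that a polynomial is non-zero at one point.
\item For the real discriminator, the original proof uses KKT conditions for one player and the spectrum of an auxiliary matrix for the other. We write down a best response of the generator.
\item For the complex discriminator, it analyses the blocks of the Jacobian matrix of the game. We compare two values of the objective.
\item For the convolutional discriminator, it computes both gradients and treats two cases, according to whether the spectrum of the generator vanishes somewhere. We use only that the objective is homogeneous in the filters.
\end{itemize}
Several ideas are kept from \citet{zhang}: the set of consistent generators, the elimination of the generator through a normalized correlation between two frequencies, the rescaling of a generator to match one moment, and the use of Parseval's identity. Proving an almost sure property of sample covariances by exhibiting a non-zero polynomial is a classical method \citep{okamoto}, and the homogeneity argument is Euler's identity.

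The shorter proof needs fewer assumptions. The dimension $d$ may be odd, and the spectrum of the data may have zeros. Moreover, the basis hypothesis of the original uniqueness theorem can hold only when $d\le2$ (Remark~\ref{rem:span}). We prove that theorem under a weaker hypothesis, which can be met in every dimension.

Section~\ref{sec:pre} sets up the game and its notions of equilibrium. Section~\ref{sec:main} proves the three theorems, and Section~\ref{sec:conc} comments on the role of Gaussianity. The polynomial argument is in Appendix~\ref{app:lemma}.

\medskip\noindent\textbf{Notations:}
Vectors of $\C^d$ are indexed by the integers modulo $d$, and $\delta_u$ is the unit impulse at $u$. We write $\langle x,y\rangle=\sum_u x(u)^*y(u)$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The Fourier transform is $\wh x(\omega)=\sum_u x(u)e^{-i\omega u}$, where $\omega$ ranges over $\Omega_d=\{2\pi\ell/d : 0\le\ell<d\}$ modulo $2\pi$. Circular convolution satisfies $\wh{x\star y}=\wh x\,\wh y$. A vector $x$ is real if and only if $\wh x(-\omega)=\wh x(\omega)^*$ for all $\omega$, and in that case the function $|\wh x|^2$ is even.

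\section{Preliminaries}\label{sec:pre}

\subsection{Moment matching GANs}

Let $g_\alpha$, $\alpha\in\AL$, be a family of generators and $f_\beta:\R^d\to\R^m$, $\beta\in\BE$, a family of discriminators. The data are $X=g_{\alb}(\bar Z)$ for a fixed $\alb\in\AL$, and the generator receives a noise $Z$. We draw independent samples $\bar z_1,\dots,\bar z_n$ of $\bar Z$ and $z_1,\dots,z_n$ of $Z$, and write $\E_n$ for averages over these samples. The generator minimizes, and the discriminator maximizes,
\[
V_n(\alpha,\beta)=\big\|\E_n f_\beta(X)-\E_n f_\beta(g_\alpha(Z))\big\|^2 .
\]

\subsection{Stationary Gaussian processes}

From now on $Z$ and $\bar Z$ have law $\mathcal N(0,I_d)$, and
\[
g_\alpha(Z)=\alpha\star Z,\qquad \alpha\in\AL=\R^d .
\]
Let $\Sigma_\alpha$ be the covariance matrix of $g_\alpha(Z)$, and let $\Sigma=\Sigma_{\alb}$. A proper subspace of $\R^d$ has Gaussian measure zero, so almost surely
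\begin{equation}\label{eq:z}
\wh{z_1}(\omega)\ne0\quad\text{for all }\omega\in\Omega_d .
\end{equation}
We work on this event throughout. Define the gap between the two empirical power spectra, and the set of generators that close it, by
\[
h_\alpha(\omega)=\E_n|\wh X(\omega)|^2-|\wh\alpha(\omega)|^2\,\E_n|\wh Z(\omega)|^2,
\qquad
\AL_n=\{\alpha\in\AL : h_\alpha=0\}.
\]
The function $h_\alpha$ is real and even. The set $\AL_n$ is not empty, because the even function $(\E_n|\wh X|^2/\E_n|\wh Z|^2)^{1/2}$ is the Fourier transform of a real vector. We recall from \citet{zhang} why its elements estimate $\Sigma$.

\begin{prop}[Consistent generator]\label{prop:cons}
If $\alpha_n\in\AL_n$, then $\|\Sigma_{\alpha_n}-\Sigma\|\to0$ in probability.
\end{prop}
\begin{proof}
In the Fourier basis, $\Sigma_\alpha$ is diagonal with entries $|\wh\alpha(\omega)|^2$. Hence
\[
\|\Sigma_{\alpha_n}-\Sigma\|
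=\max_{\omega\in\Omega_d}\,|\wh{\alb}(\omega)|^2
\left|\frac{\E_n|\wh{\bar Z}(\omega)|^2}{\E_n|\wh Z(\omega)|^2}-1\right| .
\]
Both averages tend to $d$ by the law of large numbers.
\end{proof}

The following assumption is used only to rule out Nash equilibria.

\begin{assum}\label{ass}
We have $n\ge2$, and $\wh{\alb}$ is non-zero at two distinct frequencies $\omega_1,\omega_2\in\Omega_d$.
\end{assum}

It follows from the assumption of \citet{zhang}, which asks that $n\ge2$, that $d$ be even, and that $\wh{\alb}$ vanish nowhere.

\subsection{Nash equilibrium and its consistency}

\begin{defi}[Equilibrium and Nash equilibrium]
A pair $(\ald,\bed)$ is a \emph{Nash equilibrium} if
\begin{equation}\label{eq:nash}
V_n(\ald,\beta)\le V_n(\ald,\bed)\le V_n(\alpha,\bed)
\quad\text{for all }\alpha\in\AL,\ \beta\in\BE .
\end{equation}
When $\BE$ is open, the pair is an \emph{equilibrium} if $\nabla_\alpha V_n$ and $\nabla_\beta V_n$ vanish there, with $\C$ identified with $\R^2$. An equilibrium that violates \eqref{eq:nash} is called \emph{non-Nash}.
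\end{defi}

\begin{defi}[Consistency]
A sequence $(\ald_n,\bed_n)$ is a \emph{consistent} equilibrium (resp.\ Nash equilibrium, non-Nash equilibrium) if its $n$-th term is almost surely such a point of $V_n$ for all large $n$, and $\|\Sigma_{\ald_n}-\Sigma\|\to0$ in probability. We usually omit the index $n$.
\end{defi}

\begin{prop}[Zeros of the objective]\label{prop:zero}
Let $\BE$ be open and $V_n(\ald,\bed)=0$. Then $(\ald,\bed)$ is an equilibrium. It is Nash if and only if $V_n(\ald,\beta)=0$ for all $\beta\in\BE$.
\end{prop}
\begin{proof}
In all three games below, $V_n$ is a non-negative polynomial, so the pair is a global minimum. Thus the gradients vanish and the right inequality in \eqref{eq:nash} holds. The left one reads $V_n(\ald,\beta)\le0$.
\end{proof}

\section{Existence of consistent Nash equilibrium}\label{sec:main}

We take the three discriminator families in turn. The first two see the whole covariance gap
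\[
D_\alpha=\E_n(XX^\intercal)-\E_n\big(g_\alpha(Z)g_\alpha(Z)^\intercal\big),
\]
which the generator cannot close. The third sees only $h_\alpha$, which it can.

\subsection{Real discriminator}

Here $m=1$ and
\[
f_\beta(X)=\langle\beta,X\rangle^2,\qquad \BE=\{\beta\in\R^d : \|\beta\|\le1\},
\]
so that $V_n(\alpha,\beta)=(\beta^\intercal D_\alpha\beta)^2$.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{ass}, the following holds almost surely: for every $\alpha\in\AL$ there is a unit vector $b\in\R^d$ with $b^\intercal D_\alpha b\ne0$.
\end{lemma}

Appendix~\ref{app:lemma} contains the proof. The exceptional null set does not depend on $\alpha$, so the lemma applies to generators chosen after seeing the samples.

\paragraph{Non-existence of Nash equilibrium}
By the lemma, the discriminator can always make $V_n$ positive. We show that the generator can always bring it back to zero.

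\begin{theorem}\label{thm:real}
Under Assumption~\ref{ass}, the game with the real discriminator almost surely has no Nash equilibrium.
\end{theorem}
\begin{proof}
Suppose that $(\ald,\bed)$ satisfies \eqref{eq:nash}. Lemma~\ref{lem:gap} and the left inequality give $V_n(\ald,\bed)>0$, so $\bed\ne0$. By \eqref{eq:z}, the formula $\wh\gamma=\wh{\bed}/\wh{z_1}$ defines a real filter $\gamma$ with $\gamma\star z_1=\bed$. For $t\in\R$ we have $V_n(t\gamma,\bed)=(a-t^2c)^2$, where
\[
a=\E_n\langle\bed,X\rangle^2\ge0,\qquad
c=\E_n\langle\bed,\gamma\star Z\rangle^2\ge\|\bed\|^4/n>0 .
\]
This vanishes at $t=\sqrt{a/c}$, which contradicts the right inequality in \eqref{eq:nash}.
\end{proof}

\begin{remark}\label{rem:sharp}
Assumption~\ref{ass} is sharp. Whenever it fails, a Nash equilibrium exists almost surely (Appendix~\ref{app:sharp}).
\end{remark}

\subsection{Complex discriminator}

Here
\[
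f_\beta(X)=\big(|\langle\beta_\ell,X\rangle|^2\big)_{0\le\ell<m},\qquad \BE=(\C^d)^m .
\]

\paragraph{Existence of consistent non-Nash equilibrium}
The Fourier basis measures exactly $h_\alpha$, but the discriminator is free to leave that basis.

\begin{theorem}\label{thm:complex}
Let $m=d$ and $\bed_\ell(u)=e^{2\pi i\ell u/d}$. For every $\ald\in\AL_n$, the pair $(\ald,\bed)$ is a consistent equilibrium with $V_n(\ald,\bed)=0$. Under Assumption~\ref{ass}, it is a consistent non-Nash equilibrium.
\end{theorem}
\begin{proof}
Since $\langle\bed_\ell,x\rangle=\wh x(2\pi\ell/d)$, we have $V_n(\ald,\bed)=\|h_{\ald}\|^2=0$. The pair is thus a consistent equilibrium, by Propositions~\ref{prop:cons} and~\ref{prop:zero}. Under Assumption~\ref{ass}, take the vector $b$ that Lemma~\ref{lem:gap} provides for $\ald$, and set $\beta=(b,0,\dots,0)$. Then $V_n(\ald,\beta)=(b^\intercal D_{\ald}b)^2>0$, so \eqref{eq:nash} fails.
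\end{proof}

\subsection{Convolutional discriminator}

Here
\[
f_\beta(X)=\big(\|X\star\beta_\ell\|^2\big)_{0\le\ell<m},\qquad \BE=(\R^d)^m ,
\]
and $n$, $d$, $m$ and $\alb$ are arbitrary. Parseval's identity $\|x\star\beta_\ell\|^2=d^{-1}\langle|\wh x|^2,|\wh{\beta_\ell}|^2\rangle$ gives
\begin{equation}\label{eq:parseval}
V_n(\alpha,\beta)=d^{-2}\sum_{\ell<m}\big\langle h_\alpha,|\wh{\beta_\ell}|^2\big\rangle^2 .
\end{equation}

\paragraph{Existence of consistent Nash equilibrium}
As in \citet{zhang}, existence can be read off this formula.

\begin{prop}\label{prop:exist}
Every pair in $\AL_n\times\BE$ is a consistent Nash equilibrium, with value $0$.
\end{prop}
\begin{proof}
By \eqref{eq:parseval}, $V_n$ vanishes on $\AL_n\times\BE$. Apply Propositions~\ref{prop:cons} and~\ref{prop:zero}.
\end{proof}

\paragraph{Uniqueness of consistent Nash equilibrium}
We call $\beta\in\BE$ \emph{spanning} if every real even function on $\Omega_d$ is a linear combination of the functions $|\wh{\beta_\ell}|^2$, $\ell<m$.

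\begin{theorem}\label{thm:conv}
Let $(\ald,\bed)$ be an equilibrium of $V_n$ with $\bed$ spanning. Then almost surely $\ald\in\AL_n$, and $(\ald,\bed)$ is a consistent Nash equilibrium.
\end{theorem}
\begin{proof}
We have $V_n(\alpha,t\beta)=t^4V_n(\alpha,\beta)$. Differentiating at $t=1$ gives
\begin{equation}\label{eq:euler}
4V_n(\ald,\bed)=\big\langle\bed,\nabla_\beta V_n(\ald,\bed)\big\rangle=0 .
\end{equation}
By \eqref{eq:parseval}, $h_{\ald}$ is orthogonal to all the $|\wh{\bed_\ell}|^2$. Being even, it also lies in their span. Hence $h_{\ald}=0$, and Proposition~\ref{prop:exist} applies.
\end{proof}

Restricting $\beta$ to an open subset of $\BE$ leaves the gradients unchanged and preserves \eqref{eq:nash}. This gives the following.

\begin{corr}
If $\BE_0\subset\BE$ is open and all its elements are spanning, then every equilibrium of the game on $\AL\times\BE_0$ is a consistent Nash equilibrium.
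\end{corr}

\begin{remark}\label{rem:span}
\citet[Section 3.3]{zhang} assumes that $m=d$, that the $|\wh{\bed_\ell}|^2$ form a basis of $\R^d$, and that $\wh{\alb}$ and all the $\wh{\bed_\ell}$ vanish nowhere. A basis is spanning, so Theorem~\ref{thm:conv} and its corollary contain the original statements, and the non-vanishing conditions are not needed.

The change from basis to spanning matters. The $|\wh{\beta_\ell}|^2$ are even, and the even functions form a space of dimension $\lfloor d/2\rfloor+1$. They are therefore never a basis of $\R^d$ when $d\ge3$. Spanning families, in contrast, exist whenever $m\ge\lfloor d/2\rfloor+1$: take for $\wh{\beta_\ell}$ the indicator of $\{\pm2\pi\ell/d\}$.
\end{remark}

\begin{remark}
The objective of the complex game is also homogeneous of degree four in $\beta$, so \eqref{eq:euler} shows that its Nash equilibria would have value $0$. Lemma~\ref{lem:gap} excludes this. Under Assumption~\ref{ass}, that game thus almost surely has no Nash equilibrium at all, for any $m\ge1$.
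\end{remark}

\section{Conclusion}\label{sec:conc}

The trichotomy of \citet{zhang} rests on two facts. First, a Nash equilibrium must have value zero, since otherwise one of the players improves by rescaling a filter. Second, a convolutional generator can match an empirical power spectrum, but not an empirical covariance matrix. Gaussianity plays almost no part. The proofs apply unchanged to any noise with a density on $\R^d$, mean zero and covariance $I_d$. For such noise, however, consistency of the covariance no longer implies consistency of the distribution, and our argument does not address that question.

\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:lemma}

We use the standard fact that the zero set of a non-zero real polynomial has Lebesgue measure zero. (View it as a polynomial in its last variable. By induction its leading coefficient is non-zero almost everywhere, and there it has finitely many roots. Fubini's theorem concludes.)

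\begin{proof}
For $j,k\in\{1,2\}$, put
\[
T_{jk}=\E_n\big(\wh X(\omega_j)\wh X(\omega_k)^*\big),\qquad
S_{jk}=\E_n\big(\wh Z(\omega_j)\wh Z(\omega_k)^*\big).
\]
If $D_\alpha=0$ for some $\alpha$, then $T_{jk}=\wh\alpha(\omega_j)\wh\alpha(\omega_k)^*S_{jk}$, and therefore
\[
P=|T_{12}|^2S_{11}S_{22}-|S_{12}|^2T_{11}T_{22}
\]
vanishes. This is a real polynomial in the $2nd$ coordinates of the samples, and it does not involve $\alpha$.

Evaluate $P$ at the point where $z_1=\delta_1$ and the other $2n-1$ noise samples equal $\delta_0$. There $T_{jk}=\wh{\alb}(\omega_j)\wh{\alb}(\omega_k)^*$ and $S_{11}=S_{22}=1$, so
\[
P=\big|\wh{\alb}(\omega_1)\wh{\alb}(\omega_2)\big|^2
\left(1-\Big|\frac{n-1+e^{i(\omega_2-\omega_1)}}{n}\Big|^2\right)>0
\]
by Assumption~\ref{ass}. Thus $P$ is not the zero polynomial. The samples have a joint density, so almost surely $P\ne0$, and then $D_\alpha\ne0$ for every $\alpha$. As $D_\alpha$ is real and symmetric, we may take for $b$ a unit eigenvector with non-zero eigenvalue.
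\end{proof}

The equation $P=0$ says, with denominators cleared, that $X$ and $Z$ have the same empirical magnitude-squared coherence \citep{carter} between the two Fourier coefficients. For $(\omega_1,\omega_2)=(0,\pi)$ it is the equation studied in \citet[Appendix B]{zhang}.

\section{Proof of Remark~\ref{rem:sharp}}\label{app:sharp}

This appendix is not used in the proofs of the theorems.

\begin{proof}
It suffices to find $\alpha$ with $D_\alpha=0$. Indeed $V_n(\alpha,\cdot)$ then vanishes, and $(\alpha,\beta)$ satisfies \eqref{eq:nash} for every $\beta$.

If $n=1$, then \eqref{eq:z} lets us solve $\alpha\star z_1=\alb\star\bar z_1$, which gives $D_\alpha=0$.

If $\wh{\alb}$ vanishes outside a single frequency $\omega_0$, take $\alpha\in\AL_n$. Then $\wh\alpha$ also vanishes outside $\omega_0$. In the orthonormal Fourier basis, the only entry of $D_\alpha$ that can be non-zero is therefore the diagonal entry $h_\alpha(\omega_0)/d$, and it equals $0$.
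\end{proof}

\end{document}
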